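\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cube}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact Density Steering with Finitely Many Affine Laws\\ for Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
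\maketitle

\begin{abstract}
In this paper, we ask which probability densities can be steered exactly by a policy that draws one of finitely many affine control laws, with probabilities that are measurable functions of the state. Balci and Bakolas used such policies for Gaussian mixtures and treated other densities by approximation. We consider noise-free controllable linear systems of dimension $n\ge2$. Under a tameness condition on the initial density, which involves no smoothness, we prove that a target is reachable if and only if each density is dominated by a finite combination of affine copies of the other. This applies to any two bounded, compactly supported densities that are each bounded away from zero on some ball. It also applies to any two densities with two-sided Gaussian bounds. When second moments are finite, exact policies of this form come arbitrarily close to the optimal quadratic cost. For time-invariant systems, we then show that two fixed affine feedback laws and a state-dependent coin suffice within each of these two classes, once the horizon is long enough. In the first class, for fixed radii of the support and the ball, the worst-case horizon is logarithmic in the density bounds. The steering results fail for $n=1$. The proofs rest on an expansion inequality for finite sets of affine maps that is stable under perturbation.
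\end{abstract}

\section{Introduction}

In this paper, we study how to give the terminal state of a discrete-time linear system a prescribed density when only finitely many affine control laws may be used. A single affine law transfers one Gaussian distribution to another \cite{cgp,gt}. Balci and Bakolas \cite{bb} showed that a random choice among finitely many affine laws, made with probabilities that depend on the initial state, transfers one Gaussian mixture to another. To treat general densities, they first fit Gaussian mixtures to them. The terminal constraint then holds only approximately.

One might expect this approximation to be unavoidable. From a given initial state, such a policy can reach only finitely many points, whereas the target density may be very rough and must be matched almost everywhere. This expectation is correct in dimension one. In every higher dimension it is wrong: for large classes of densities, finitely many affine laws steer exactly and at nearly optimal cost.

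\smallskip
\noindent\textit{Literature Review:}
With unrestricted feedback, density steering reduces to optimal transport \cite{badyn,egb}, and the resulting controller generally has no finite affine structure. The policy of \cite{bb} is related to transport between the components of Gaussian mixtures \cite{cgt,dd}. It has since been extended to constrained problems \cite{bb2,ko} and given a Markov form \cite{rlt}. For general densities, \cite{bb2} bounds the terminal error caused by the mixture approximation. The exact results in \cite{bb,bb2,ko,rlt} start from mixture decompositions whose components can be steered to one another individually. Here no such decomposition is given.

The closest mathematical work concerns measurable versions of the Banach--Tarski theorem. Grabowski, M\'ath\'e and Pikhurko \cite{gmp}, building on Margulis \cite{margulis82}, proved the following for measure-preserving group actions. A set with an expansion property can be cut into finitely many measurable pieces and reassembled into another set, up to null sets, exactly when the two sets have equal measure and cover each other. Our Definition~\ref{def:exp} and the form of our criterion are modeled on theirs. For bounded, compactly supported densities, the mere existence of an exact policy can also be derived from Margulis's expansion results and Proposition~\ref{prop:hall} below. We need more, because our densities may have tails and our laws must be cheap or fixed in advance.

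Our Fourier argument descends from the analysis of affine expanders in \cite{margulis73,gg}. Related spectral gap theorems concern affine actions on tori and nilmanifolds \cite{bg}, dense subgroups of simple Lie groups with algebraic entries \cite{bis}, and random volume-preserving diffeomorphisms \cite{dwd}. The estimate proved here holds on $\R^n$, needs no arithmetic hypothesis, and survives independent perturbations of all the maps.

\smallskip
\noindent\textit{Main Contributions:}
The positive results concern noise-free controllable systems with $n\ge2$. Unlike \cite{bb}, we allow the selection probabilities to be arbitrary Borel functions. Firstly, we determine all the densities that can be reached exactly from a tame initial density. Among initial densities that cover a ball, tameness is also necessary for this description to hold (Theorem~\ref{thm:reach}). Secondly, for these pairs and under finite second moments, we prove that the restriction to finitely many affine laws leaves the infimal cost unchanged. For densities with fixed positive upper and lower bounds on a cube, one list of $K$ laws serves all pairs with excess cost $O(K^{-2/n})$. For such lists this rate cannot be improved in general (Theorem~\ref{thm:cost}). Thirdly, for each time-invariant system we give two explicit feedback laws that steer exactly, over long enough horizons, within the two classes named in the abstract (Theorem~\ref{thm:two}). In particular, the same two laws transfer every nondegenerate Gaussian mixture to every other. Finally, we show that neither the condition $n\ge2$ nor the randomization can be dropped.

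\section{Problem Formulation}

\noindent\textbf{Notation:}
We write $|E|$ for the Lebesgue measure of a Borel set, $\one_E$ for its indicator, and $\#\cF$ for the cardinality of a finite set. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the $L^p$ norm by $\|\cdot\|_p$. We set $\cube=[0,1]^n$ and $f[E]=\int_Ef$. Relations between integrable functions hold almost everywhere.

For an invertible affine map $Tx=Hx+z$, we put $\det T=\det H$ and $T_\#f=|\det T|^{-1}f\circ T^{-1}$. The distance between two affine maps is $\|H-H'\|+\|z-z'\|$. For a matrix group $G$, the affine maps with $H\in G$ form the group $G\ltimes\R^n$. A \emph{library} $\cL$ is a finite set of invertible affine maps. We write $\cL E=\bigcup_{T\in\cL}TE$. Inverses and products of libraries are taken elementwise.

\smallskip
\noindent\textbf{Problem Setup and Formulation:}
As in \cite{bb}, the dynamics and the cost are
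\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k,\qquad
J=\sum_{k=0}^{N-1}u_k\T R_ku_k+\sum_{k=0}^{N}(x_k-x_k')\T Q_k(x_k-x_k'),
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, $R_k\succ0$, $Q_k\succeq0$, and the $x_k'$ are given. Stacking the inputs into a vector $\mathbf U$ gives $x_N=\Phi_{N,0}x_0+\mathbf B_N\mathbf U$.

\begin{assumption}\label{as:ctrl}
The system is controllable over the horizon $N$, that is, $\mathbf B_N$ has rank $n$.
\end{assumption}

Let $\Pi_a$ be the set of policies of the form
\begin{equation}\label{eq:policy}
\mathbf U=\mathbf L_bx_0+\bar{\mathbf U}_b\quad\text{with probability }\gamma_b(x_0),\qquad b=1,\dots,K.
\end{equation}
Here $K$ is any positive integer, and the $\gamma_b\ge0$ are Borel functions with sum $1$.

\begin{problem}[Exact Steering with Finitely Many Laws]\label{prob}
Let $f,g$ be probability densities on $\R^n$ and let $x_0\sim f$. Decide whether some policy in $\Pi_a$ gives $x_N\sim g$. If so, find the infimum of $\E[J]$ over all such policies.
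\end{problem}

Under Assumption~\ref{as:ctrl}, minimizing $J$ subject to $x_0=x$ and $x_N=y$ is a feasible, strictly convex quadratic program. Its minimizer $\mathbf U^\star(x,y)$ is affine in $(x,y)$, and its value is a nonnegative quadratic polynomial
\begin{equation}\label{eq:c}
c(x,y)=c_0(x)+c_1(y)-x\T\Theta y .
\end{equation}
When $f$ and $g$ have finite second moments, the optimal cost over \emph{all} randomized, history-dependent policies is therefore $J^\star=\min_\pi\int c\,d\pi$, where $\pi$ ranges over the couplings of $f$ and $g$.

Each law in \eqref{eq:policy} induces an affine map $x_N=T_bx_0$. Conversely, every affine map $T$ is induced by the law $\mathbf U^\star(x_0,Tx_0)$, at cost $c(x_0,Tx_0)$. A singular $T_b$ has a null range, so it is used with probability zero whenever $x_N$ has a density. We say that a library $\{T_1,\dots,T_K\}$ \emph{steers} $f$ to $g$ if there are functions $f_b\ge0$ with
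\begin{equation}\label{eq:steer}
f=\sum_bf_b,\qquad g=\sum_b(T_b)_\#f_b .
\end{equation}
Taking $\gamma_b=f_b/f$, we see that Problem~\ref{prob} is feasible exactly when some library steers $f$ to $g$.

\begin{remark}\label{rem:markov}
Given any policy, draw $u_k$ instead from its conditional law given $x_k$. By induction on $k$, the law of each pair $(x_k,u_k)$ is unchanged, and hence so are the terminal law and the cost. This standard device (see, e.g., \cite{rlt}) gives Markov implementations of all the policies below.
\end{remark}

Two classes of probability densities will recur. For $0<\rho\le r$ and $M\ge1$, the class $\cD(r,\rho,M)$ consists of those $f\le M$ that vanish outside $\{\|x\|<r\}$ and satisfy $f\ge1/M$ on some ball of radius $\rho$. The union of these classes is denoted by $\cD$. For $p>0$, the class $\cE_p$ consists of those $f$ that satisfy
\begin{equation}\label{eq:Ep}
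C^{-1}e^{-C\|x\|^p}\le f(x)\le Ce^{-\|x\|^p/C}
\end{equation}
for some $C\ge1$. Every finite Gaussian mixture with positive definite covariances lies in $\cE_2$.

\section{Robust Expansion for Affine Maps}

In this section, we construct libraries that enlarge every small set by a prescribed factor. Fix $0<\rho\le r$, let $\Omega=\{\|x\|<r\}$, and let $\beta$ be the volume of a ball of radius $\rho$. An open ball is \emph{admissible} if it lies in $\Omega$ and has radius at least $\rho$. In particular, $\Omega$ is admissible.

\begin{definition}\label{def:exp}
For $\Lambda>0$, a library $\cL$ is \emph{$\Lambda$-expanding} if, for every Borel set $E\subset\Omega$ and every admissible ball $\cB$,
\begin{equation}\label{eq:exp}
\min\{|\cL E\cap\cB|,\ |\cL^{-1}E\cap\cB|\}\ \ge\ \min\{\Lambda|E|,\ |\cB|-1/\Lambda\}.
\end{equation}
It is \emph{robustly} $\Lambda$-expanding, with tolerance $\eta>0$, if every library that has a member within $\eta$ of each member of $\cL$ is $\Lambda$-expanding.
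\end{definition}

Both properties persist when $\cL$ is enlarged or $\Lambda$ is decreased. A matrix group is \emph{strongly irreducible} if none of its finite-index subgroups preserves a subspace other than $\{0\}$ and $\R^n$. For $n\ge2$, the group $\mathrm{SL}_n(\R)$ is unbounded and strongly irreducible.

\begin{proposition}\label{prop:exp}
Let $G$ be an unbounded, strongly irreducible group of real $n\times n$ matrices of determinant $\pm1$. Let $\mathcal S$ be any set of invertible affine maps whose closure contains $G\ltimes\R^n$. Then, for all $r,\rho$ and $\Lambda$, the set $\mathcal S$ contains a robustly $\Lambda$-expanding library.
\end{proposition}

\begin{proof}
We combine $s$ linear parts with a fine grid of translations. The translations average out low frequencies, and the linear parts send high frequencies into cones that barely overlap.

\emph{Step 1: the linear parts.}
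The transposed group $G\T$ is strongly irreducible, as one sees by taking orthogonal complements. We first claim that, given a proper subspace $V$ and finitely many nonzero vectors $w_i$, there is $P\in G\T$ with $w_i\notin PV$ for all $i$. Let $G_0$ be the identity component of the Zariski closure of $G\T$. It is an irreducible variety. The group $G\T\cap G_0$ is Zariski dense in $G_0$ and has finite index in $G\T$, so it acts irreducibly. Hence each set $\{P\in G_0:P^{-1}w_i\in V\}$ is a proper closed subset of $G_0$. Finitely many such sets cannot contain $G\T\cap G_0$, which proves the claim.

Following a device of Furstenberg \cite{furst}, choose $\Xi_k\in G\T$ with $\|\Xi_k\|\to\infty$ and $\Xi_k/\|\Xi_k\|\to\Xi$. The limit is nonzero and singular, so $V=\ker\Xi$ and $W=\operatorname{range}\Xi$ are proper subspaces. By the claim, we can choose $P_1,\dots,P_s\in G\T$ successively so that $V_j=P_jV$ contains no nonzero intersection of earlier subspaces $V_i$. Any $n$ of the $V_j$ then intersect in $\{0\}$. Choose $W_j=P_j'W$ in the same way. Put
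\[
\cK(V,\alpha)=\{\xi:\operatorname{dist}(\xi,V)\le\alpha\|\xi\|\}.
\]
By compactness of the unit sphere, there is $\alpha>0$ such that each $\xi\ne0$ lies in fewer than $n$ of the cones $\cK(V_j,2\alpha)$ and in fewer than $n$ of the cones $\cK(W_j,2\alpha)$.

The matrix $P_j'\Xi P_j^{-1}$ has kernel $V_j$ and range $W_j$. It is bounded away from zero on the unit vectors at distance at least $\alpha$ from $V_j$. For large $k$, the matrix $H_j\T:=P_j'\Xi_kP_j^{-1}$ therefore maps these vectors into $\cK(W_j,\alpha/2)$. Thus $H_j\in G$ has a compact neighborhood $\mathcal U_j$, on which $|\det H|\ge1/2$, such that
\begin{equation}\label{eq:cone}
\xi\in\cK(V_j,\alpha)\quad\text{or}\quad H\T\xi\in\cK(W_j,\alpha)
\qquad\text{for all }\xi\in\R^n,\ H\in\mathcal U_j.
\end{equation}

\emph{Step 2: frequency filters.}
We use the convention $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\T x}dx$. Take a smooth, real, even function $\chi$ supported in the ball of radius $1/2$, with $\|\chi\|_2=1$. Then $|\hat\chi|^2$ is a probability density. Define
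\[
a_j=\one_{\cK(W_j,2\alpha)}*|\hat\chi|^2,\qquad b_j=\one_{\cK(V_j,2\alpha)}*|\hat\chi|^2 .
\]
These functions are even, take values in $[0,1]$, and satisfy $\sum_ja_j\le n$ and $\sum_jb_j\le n$. Let $\mathsf A_j$ and $\mathsf B_j$ be the corresponding Fourier multipliers. Their convolution kernels have the factor $\chi*\chi$, so they enlarge supports by at most $1$. By the Plancherel theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:overlap}
\frac1s\sum_j\|\mathsf A_ju\|_2\le\sqrt{n/s}\,\|u\|_2,\qquad
\frac1s\sum_j\|\mathsf B_ju\|_2\le\sqrt{n/s}\,\|u\|_2 .
\end{equation}

If $\xi\in\cK(V_j,\alpha)$, the ball about $\xi$ of radius $\alpha\|\xi\|/(1+2\alpha)$ lies in $\cK(V_j,2\alpha)$. Hence $b_j\to1$ at infinity in $\cK(V_j,\alpha)$, and likewise $a_j\to1$ at infinity in $\cK(W_j,\alpha)$. For $0<\delta\le1$, let $\zeta_\delta$ be a smooth, even probability density supported in the ball of radius $\delta$. Then
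\begin{equation}\label{eq:kappa}
\kappa(\delta):=\max_j\ \sup_{H\in\mathcal U_j,\ \xi\in\R^n}
\big(1-a_j(H\T\xi)\big)\big(1-b_j(\xi)\big)\big|1-\hat\zeta_\delta(H\T\xi)\big|\longrightarrow0
\quad\text{as }\delta\to0 .
\end{equation}
Indeed, by \eqref{eq:cone} the product of the first two factors is uniformly small for large $\xi$. The last factor is at most $2$ and tends to zero uniformly on bounded sets.

\emph{Step 3: a mixing estimate.}
Let $\Omega'=\{\|x\|\le r+2\}$, and let $Z$ be a cube whose interior contains all the sets $\Omega'-H_j\Omega'$. Divide $Z$ into cubes of side $\tau$, and let $z$ range over their centers. Let $T_{j,z}$ be \emph{arbitrary} affine maps within $\eta$ of the maps $x\mapsto H_jx+z$, where $\eta$ is so small that their linear parts lie in $\mathcal U_j$. As $(\tau,\eta)\to0$,
\begin{align}
\tau^n\sum_z\one_{\cB}(T_{j,z}x)&\to|\cB|,\label{eq:ra}\\
\tau^n\sum_z|\det T_{j,z}|^{-1}\one_{\cB}(T_{j,z}^{-1}y)&\to|\cB|,\label{eq:rb}\\
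k_j(x,y):=\tau^n\sum_z|\det T_{j,z}|^{-1}\zeta_\delta(T_{j,z}^{-1}y-x)&\to1.\label{eq:rc}
\end{align}
The first two sums count grid points in $\cB-H_jx$ and $y-H_j\cB$, up to boundary layers of width $O(\tau+\eta)$ and a factor $1+O(\eta)$. They converge uniformly over $x,y\in\Omega'$ and balls $\cB\subset\Omega'$. The third is a perturbed Riemann sum for $\int\zeta_\delta(H_j^{-1}(y-z)-x)\,dz=1$. For fixed $\delta$, it converges uniformly over $x,y\in\Omega$. All three limits are uniform in the choice of the $T_{j,z}$.

For real functions $u,v$, define
\[
\Psi_j(u,v)=\tau^n\sum_z\int u(x)v(T_{j,z}x)\,dx,\qquad \Psi=\frac1s\sum_j\Psi_j .
\]
For small $\tau$ and $\eta$, the Cauchy--Schwarz inequality and \eqref{eq:ra}--\eqref{eq:rb} with $\cB=\Omega'$ give
\begin{equation}\label{eq:schur}
|\Psi_j(u,v)|\le2|\Omega'|\,\|u\|_2\|v\|_2\qquad\text{if $u,v$ vanish outside }\Omega'.
\end{equation}
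Now let $u,v$ vanish outside $\Omega$, and put $w=u-\zeta_\delta*u$, so that $\|w\|_2\le2\|u\|_2$. We have
\begin{align*}
\Psi_j(u,v)={}&\Psi_j(\zeta_\delta*u,v)+\Psi_j(\mathsf A_jw,v)\\
&+\Psi_j(w-\mathsf A_jw,\mathsf B_jv)+\Psi_j(w-\mathsf A_jw,v-\mathsf B_jv),
\end{align*}
and all the functions here vanish outside $\Omega'$. The first term equals $\iint k_j(x,y)u(x)v(y)\,dx\,dy$. By \eqref{eq:overlap} and \eqref{eq:schur}, the averages over $j$ of the second and third terms are each at most $4|\Omega'|\sqrt{n/s}\,\|u\|_2\|v\|_2$ in absolute value. For the fourth term, we use the inequality
\[
\Big|\int u_1(x)v_1(Hx+z')\,dx\Big|\le\int|\hat u_1(H\T\xi)|\,|\hat v_1(\xi)|\,d\xi
\]
with $u_1=w-\mathsf A_jw$ and $v_1=v-\mathsf B_jv$. Its right side does not involve the translation. By \eqref{eq:kappa} it is at most $\sqrt2\,\kappa(\delta)\|u\|_2\|v\|_2$ for $H\in\mathcal U_j$. Altogether,
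\begin{equation}\label{eq:mix}
\Big|\Psi(u,v)-\int u\int v\Big|\le\varepsilon\|u\|_2\|v\|_2
\end{equation}
as soon as
\[
8|\Omega'|\sqrt{n/s}+\sqrt2\,|Z|\,\kappa(\delta)+|\Omega|\max_j\sup_{\Omega\times\Omega}|k_j-1|\le\varepsilon .
\]
Any $\varepsilon>0$ can be attained by choosing first $s$, which fixes the $H_j$ and $Z$, then $\delta$, and finally $\tau$ and $\eta$. We also take $\tau,\eta$ so small that the left sides of \eqref{eq:ra} and \eqref{eq:rb} are at least $\beta/2$ for every admissible ball.

\emph{Step 4: expansion.}
Take $\varepsilon$ with $\varepsilon^2\Lambda^2\le\beta/4$ and $16\varepsilon^2\Lambda\le\beta^2$. Let $\cL=\{T_{j,z}\}$, let $E\subset\Omega$ have positive measure, and let $\cB$ be admissible.

The set $E'=\Omega\setminus\cL E$ satisfies $\Psi(\one_E,\one_{E'})=0$, so \eqref{eq:mix} gives $|E||E'|\le\varepsilon^2$. If $|E|\ge\varepsilon^2\Lambda$, it follows that $|\cL E\cap\cB|\ge|\cB|-1/\Lambda$.

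If $|E|<\varepsilon^2\Lambda$, put $D=\cL E\cap\cB$. Then
\[
\tfrac12\beta|E|\le\Psi(\one_E,\one_{\cB})=\Psi(\one_E,\one_D)\le|E||D|+\varepsilon\sqrt{|E||D|}.
\]
Either $|D|\ge\beta/4\ge\Lambda|E|$, or this inequality gives $|D|\ge\beta^2|E|/(16\varepsilon^2)\ge\Lambda|E|$.

Exchanging the two arguments of $\Psi$, and using \eqref{eq:rb} in place of \eqref{eq:ra}, gives the same bounds for $\cL^{-1}$. Hence the maps $x\mapsto H_jx+z$ form a robustly $\Lambda$-expanding library with tolerance $\eta$. To finish, replace each of them by a member of $\mathcal S$ within $\eta/2$.
\end{proof}

The next proposition shows that expansion grows exponentially under composition.

\begin{proposition}\label{prop:prod}
Let $\Lambda_0=\max\{2,4/\beta\}$ and $\lambda=\min\{1,3\beta/4\}/|\Omega|$. Let $\ell\ge1$ and $q\ge2\ell$ be integers. If $\cL_1,\dots,\cL_q$ are $\Lambda_0$-expanding, then $\cL=\cL_q\cdots\cL_1$ is $\lambda2^\ell$-expanding.
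\end{proposition}

\begin{proof}
By induction, $k$ successive factors, or their inverses, take $E\subset\Omega$ to a set that occupies measure at least $\min\{2^k|E|,\frac34|\Omega|\}$ in $\Omega$.

Suppose that $|E|\ge2^{-\ell}|\Omega|$, and let $E'=\Omega\setminus\cL E$. The sets $\cL_\ell\cdots\cL_1E$ and $\cL_{\ell+1}^{-1}\cdots\cL_q^{-1}E'$ are disjoint, and the first occupies at least three quarters of $\Omega$. Hence $|E'|<2^{-\ell}|\Omega|\le1/(\lambda2^\ell)$.

Suppose instead that $|E|<2^{-\ell}|\Omega|$. After $q-1\ge\ell$ factors, the image of $E$ occupies measure at least $\frac342^\ell|E|$ in $\Omega$. The last factor gives $|\cL E\cap\cB|\ge\min\{2^\ell|E|,\frac34\beta\}\ge\lambda2^\ell|E|$. The same argument applies to $\cL^{-1}$.
\end{proof}

\section{Reduction of Density Steering to Expansion}

We now pass from expanding libraries to steering policies. We then characterize the reachable densities and determine the cost of reaching them.

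\subsection{Exact Steering Policies}

We use Strassen's theorem \cite[Theorem 11]{strassen} in the following form. Let $\mu,\nu$ be probability measures on $\R^n$, and let $\mathcal R\subset\R^n\times\R^n$ be closed. There is a coupling of $\mu$ and $\nu$ concentrated on $\mathcal R$ if and only if $\mu(E)\le\nu\{y:(x,y)\in\mathcal R\text{ for some }x\in E\}$ for all open sets $E$. Apply this to the union of the graphs of the maps in $\cL$, and split the coupling according to the first graph that contains $(x,y)$. It follows that $\cL$ steers $f$ to $g$ if and only if
\begin{equation}\label{eq:hall}
f[E]\le g[\cL E]\qquad\text{for all Borel sets }E.
\end{equation}

\begin{proposition}\label{prop:hall}
Let $M\ge1$, and let $\cL$ be $\Lambda_M$-expanding, where $\Lambda_M=4M^2(1+|\Omega|)/\beta$. Let $f,g$ be probability densities, each at least $1/M$ on some admissible ball. Suppose that $f\le M\one_\Omega+f^\circ$ and $g\le M\one_\Omega+g^\circ$, where $f^\circ,g^\circ\ge0$ satisfy
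\begin{equation}\label{eq:tail}
f^\circ[E]\le\tfrac12g[\cL E],\qquad g^\circ[E]\le\tfrac12f[\cL^{-1}E]\qquad\text{for all Borel sets }E.
\end{equation}
Then $\cL$ steers $f$ to $g$.
\end{proposition}

\begin{proof}
We verify \eqref{eq:hall}. Note that $\Lambda_M\ge4M^2$ and $1/\Lambda_M\le\beta/(4M^2)$.

Suppose first that $|E\cap\Omega|\le\beta/(4M^2)$. Apply \eqref{eq:exp} to $E\cap\Omega$ and to a ball $\cB$ on which $g\ge1/M$. This gives $|\cL E\cap\cB|\ge2M^2|E\cap\Omega|$, and so $M|E\cap\Omega|\le\frac12g[\cL E]$. Adding the first inequality in \eqref{eq:tail} yields \eqref{eq:hall}.

Otherwise $\Lambda_M|E\cap\Omega|>|\Omega|$. By \eqref{eq:exp} with $\cB=\Omega$, the set $E'=\R^n\setminus\cL E$ then satisfies $|E'\cap\Omega|\le1/\Lambda_M\le\beta/(4M^2)$. The first case, with $(g,f,\cL^{-1})$ in place of $(f,g,\cL)$, gives $g[E']\le f[\cL^{-1}E']$. Since $\cL^{-1}E'$ is disjoint from $E$, we obtain $1-g[\cL E]\le1-f[E]$.
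\end{proof}

Taking $f^\circ=g^\circ=0$ and applying Proposition~\ref{prop:exp}, we obtain libraries that do not depend on the densities.

\begin{corollary}\label{cor:univ}
Let $n\ge2$ and fix $r,\rho,M$. Every dense set of invertible affine maps contains a library that steers each member of $\cD(r,\rho,M)$ to each other member. Every sufficiently small perturbation of this library has the same property.
\end{corollary}

\subsection{The Reachable Densities}

For nonnegative integrable functions, write $f\simeq g$ if \eqref{eq:steer} holds for some library. Write $f\preceq g$ if $f\simeq g'$ for some $g'\le g$.

\begin{definition}\label{def:tame}
We say that $g$ \emph{covers} $f$ if $f\le C\sum_{T\in\cL}g\circ T$ for some constant $C$ and some library $\cL$. Two functions are \emph{commensurable} if each covers the other. The function $f$ is \emph{tame} if it covers the indicator of a ball and can be written as a sum of nonnegative functions
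\begin{equation}\label{eq:tame}
f=f^c+f^\circ,\qquad f^c\text{ bounded with bounded support},\qquad f^\circ\preceq\theta f\ \text{ for some }\theta<1.
\end{equation}
\end{definition}

Condition \eqref{eq:tame} says that finitely many affine maps can pack the far tail and the high peaks of $f$ under a fraction of $f$. It holds, for example, if $f$ is locally bounded and
\begin{equation}\label{eq:doubling}
2^nf(2x)\le\theta f(x)\qquad\text{for some $\theta<1$ and all large }\|x\|,
\end{equation}
because the map $x\mapsto x/2$ then packs the tail. The following theorem answers the first part of Problem~\ref{prob}.

\begin{theorem}\label{thm:reach}
Let $n\ge2$, let Assumption~\ref{as:ctrl} hold, and let $f$ be a probability density.
\begin{enumerate}
\item[(i)] If $f$ is tame, then a policy in $\Pi_a$ steers $f$ exactly to a probability density $g$ if and only if $f$ and $g$ are commensurable.
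\item[(ii)] If $f$ covers the indicator of a ball but is not tame, then some probability density commensurable with $f$ cannot be reached by any policy in $\Pi_a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The relation $\simeq$ is symmetric and is compatible with sums and positive multiples. It also has a \emph{splitting property}: if \eqref{eq:steer} holds and $g=\sum_ig_i$ is a finite sum with $g_i\ge0$, then $f=\sum_if^i$ with $f^i\simeq g_i$. Indeed, take $f^i=\sum_bf_b\cdot(g_i/g)\circ T_b$. It follows that $\simeq$ and $\preceq$ are transitive. It also follows that $f\preceq g_1+g_2$ implies $f=f^1+f^2$ with $f^i\preceq g_i$.

Since $g\circ T\simeq|\det T|^{-1}g$, the function $g$ covers $f$ exactly when $f\preceq Cg$ for some $C$. In particular, commensurability is necessary in (i). Note also that if $g$ is bounded with bounded support, then so is every $f\preceq g$.

We record two facts about tame functions. First, $\theta$ in \eqref{eq:tame} can be made arbitrarily small. Indeed, a remainder that is $\preceq\theta^kf=\theta^kf^c+\theta^kf^\circ$ splits into a bounded part with bounded support and a part that is $\preceq\theta^kf^\circ\preceq\theta^{k+1}f$. Second, every $g$ commensurable with a tame $f$ is tame. To see this, let $g\preceq Cf$ and $f\preceq Cg$, and take $\theta<C^{-2}$. Then $g=g^c+g^\circ$ with $g^c\preceq Cf^c$ and $g^\circ\preceq Cf^\circ\preceq C^2\theta g$. Moreover, $g$ covers the indicator of a ball by transitivity.

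Now let $f$ be tame and let $g$ be commensurable with it. Let $\upsilon$ be the uniform probability density on the unit ball. Since $f$ covers $\upsilon$, there are $\epsilon>0$ and $f_1\le f$ with $f_1\simeq\epsilon\upsilon$. Thus $f\simeq f-f_1+\epsilon\upsilon$. Making this replacement for both densities, we may assume that $f$ and $g$ are bounded away from zero on the unit ball.

By the two facts, we can write $f=f^c+f^\circ$ and $g=g^c+g^\circ$, where $f^c,g^c$ are bounded with bounded support, $f^\circ\preceq g/2$ and $g^\circ\preceq f/2$. Take $\rho=1$, and choose $r$ and $M$ so that $f^c,g^c\le M\one_\Omega$ and $f,g\ge1/M$ on the unit ball. Let $\cL$ contain a $\Lambda_M$-expanding library from Proposition~\ref{prop:exp}, the maps that realize $f^\circ\preceq g/2$, and the inverses of the maps that realize $g^\circ\preceq f/2$. If $f^\circ=\sum_bf_b$ and $\sum_b(T_b)_\#f_b\le g/2$, then
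\[
f^\circ[E]=\sum_b\big((T_b)_\#f_b\big)[T_bE]\le\tfrac12g[\cL E].
\]
The other inequality in \eqref{eq:tail} follows in the same way. Proposition~\ref{prop:hall} gives $f\simeq g$, which proves (i).

For (ii), the density $g=(\upsilon+f)/2$ is commensurable with $f$. If $f\simeq g$, the splitting property gives $f=f^c+f^\circ$ with $f^c\simeq\upsilon/2$ and $f^\circ\simeq f/2$. Then $f$ is tame.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $n\ge2$ and let Assumption~\ref{as:ctrl} hold. Consider the class $\cD$, the class $\cE_p$ for a fixed $p>0$, and the class of densities lying between two positive multiples of $(1+\|x\|)^{-p}$ for a fixed $p>n$. Within each class, every member is tame and can be steered exactly to every other member by a policy in $\Pi_a$.
\end{corollary}

\begin{proof}
The members of these classes are commensurable with $\one_{\{\|x\|<1\}}$, $e^{-\|x\|^p}$ and $(1+\|x\|)^{-p}$, respectively. These three functions satisfy \eqref{eq:doubling} and are therefore tame.
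\end{proof}

\subsection{The Cost of Exact Steering}

We turn to the second part of Problem~\ref{prob}. For $M>1$, let $\mathcal C_M$ be the class of probability densities that vanish outside $\cube$ and take values in $[1/M,M]$ on $\cube$.

\begin{theorem}\label{thm:cost}
Let $n\ge2$ and let Assumption~\ref{as:ctrl} hold.
\begin{enumerate}
\item[(i)] Let $f,g$ be commensurable probability densities with finite second moments, and let $f$ be tame. Then the infimum in Problem~\ref{prob} equals $J^\star$.
\item[(ii)] Fix $M>1$. For every sufficiently large $K$, there is one list of at most $K$ affine laws with which any $f\in\mathcal C_M$ can be steered exactly to any $g\in\mathcal C_M$ at cost at most $J^\star+CK^{-2/n}$. The constant $C$ depends only on $M$ and the data in \eqref{eq:sys}.
\item[(iii)] Let $A_k=B_k=R_k=I_n$ and $Q_k=0$, and fix $M>1$. For every list of $K$ affine laws, there are $f,g\in\mathcal C_M$ such that every exact policy using this list costs at least $J^\star+C'K^{-2/n}$. Here $C'>0$ depends only on $n$, $N$ and $M$.
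\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), let $\pi$ be an optimal coupling. For $0<h<1$, consider the cells $\cube_a=a+h\cube$ with $a\in h\mathbb Z^n$, and put $\pi_{aa'}=\pi(\cube_a\times\cube_{a'})$. Let $f_a$ and $g_a$ be the normalized restrictions of $f$ and $g$ to $\cube_a$. Cells of zero mass are ignored.

(i) We move most of the mass by translations and steer the remainder by Theorem~\ref{thm:reach}. For each pair $(a,a')$, translate the function
\[
\pi_{aa'}\min\{f_a(x),\,g_{a'}(x+a'-a)\}
\]
by $a'-a$. These functions sum to at most $f$, and their translates sum to at most $g$. Let $f^h$ and $g^h$ be the cellwise averages of $f$ and $g$. Comparing $f_a$ and $g_{a'}$ with the uniform densities on their cells shows that the total mass moved is at least $1-\|f-f^h\|_1-\|g-g^h\|_1$. This tends to $1$ as $h\to0$.

Keep finitely many pairs, losing mass at most $h$, and multiply the remaining functions by $1-h$. This partial transport uses finitely many translations. Since $c$ is nonnegative and quadratic, its cost is at most
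\[
\sum_{a,a'}\pi_{aa'}\sup_{\cube_a\times\cube_{a'}}c=J^\star+O(h).
\]
The unmatched parts $f',g'$ satisfy $hf\le f'\le f$ and $hg\le g'\le g$. They are therefore tame and commensurable. They have equal mass, so after normalization Theorem~\ref{thm:reach} steers $f'$ exactly to $g'$. Any such transfer costs at most a constant times $\int(1+\|x\|^2)(f'+g')\,dx$. This tends to zero, because $f'+g'\le f+g$ and $\int(f'+g')\to0$. Combining the two transfers proves (i).

(ii) Take $1/h\in\mathbb N$. After rescaling to $\cube$, the densities $f_a$ and $g_{a'}$ take values in $[M^{-2},M^2]$ there. By Corollary~\ref{cor:univ}, there are a library $\cL_0$ and $\eta>0$, depending only on $n$ and $M$, such that every $\eta$-perturbation of $\cL_0$ steers all these rescaled pairs. In the original coordinates, a map $Hx+z$ in $\cL_0$ becomes
\[
x\mapsto Hx+(a'-Ha+hz).
\]
Round each offset to the lattice $(\eta h/\sqrt n)\mathbb Z^n$. This changes $z$ by at most $\eta$, so the rounded maps still steer $f_a$ to $g_{a'}$. The offsets are uniformly bounded. Hence the rounded maps for \emph{all} pairs $(a,a')$ number $O(h^{-n})$, and they do not depend on $f$ or $g$.

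Combine the resulting couplings with the weights $\pi_{aa'}$, as in the block approximation of \cite{cdps}. This gives an exact policy, with coupling $\pi^h$. It suffices to show that $\int c\,d\pi^h-\int c\,d\pi=O(h^2)$, and then to take $h$ of order $K^{-1/n}$. The estimate is of the type used in \cite{berman}.

Write $x=\bar x+\tilde x$, where $\bar x$ is the conditional mean of $x$ given its cell, and similarly $y=\bar y+\tilde y$. The pair $(\bar x,\bar y)$ has the same law under $\pi$ and $\pi^h$. Under $\pi^h$, both $\tilde x$ and $\tilde y$ have mean zero given the pair of cells, so $\E_{\pi^h}[x\T\Theta y]=\E[\bar x\T\Theta\bar y]+O(h^2)$. Under $\pi$,
\[
\E_\pi[x\T\Theta y]=\E[\bar x\T\Theta\bar y]+\E_\pi[\tilde x\T\Theta y]+\E_\pi[x\T\Theta\tilde y]+O(h^2).
\]
By Kantorovich duality \cite[Theorem 5.10]{villani}, there is a function $\phi(x)=\max_{y\in\cube}\{x\T\Theta y-\psi(y)\}$ such that $\Theta y=\nabla\phi(x)$ holds $\pi$-almost surely. It is convex and Lipschitz on $\R^n$, with constant at most $\sqrt n\|\Theta\|$. Its Hessian is a positive semidefinite matrix measure. The mass of this measure in the open cube is at most that of $\Delta\phi$, which is at most $2n\sqrt n\|\Theta\|$ by the divergence theorem. Let $m_a$ be the Lebesgue average of $\nabla\phi$ on $\cube_a$. Since $\tilde x$ has mean zero on each cell, the Poincar\'e inequality for functions of bounded variation gives
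\[
\big|\E_\pi[\tilde x\T\Theta y]\big|\le M\sqrt n\,h\sum_a\int_{\cube_a}\|\nabla\phi-m_a\|\,dx\le C_nMh^2\|\Theta\|.
\]
The term $\E_\pi[x\T\Theta\tilde y]$ is bounded symmetrically. In view of \eqref{eq:c}, this proves (ii).

(iii) Here $c(x,y)=\|y-x\|^2/N$. Let $\chi$ be smooth, compactly supported in the interior of $\cube$, and equal to $1$ on a smaller cube $\cube'$. For $t\in\R^n$, put $\phi_t(x)=\frac12\|x\|^2+\chi(x)\,t\T x$. Choose $t_0>0$ so that, for $\|t\|\le t_0$, the Hessian of $\phi_t$ has eigenvalues in $[1/2,2]$ and determinant in $[1/M,M]$. Then $\nabla\phi_t$ maps $\cube$ diffeomorphically onto itself. It takes $f=\one_{\cube}$ to a density $g_t\in\mathcal C_M$.

Let $\phi_t^*$ be the convex conjugate of $\phi_t$. Then
\[
\phi_t(x)+\phi_t^*(y)-x\T y\ge\tfrac14\|y-\nabla\phi_t(x)\|^2,
\]
and both sides vanish at $y=\nabla\phi_t(x)$. On $\cube'$ we have $\nabla\phi_t(x)=x+t$. Hence every policy that steers $f$ to $g_t$ with the maps $T_1,\dots,T_K$ satisfies
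\[
\E[J]-J^\star\ge\frac1{2N}\int_{\cube'}\min_b\|T_bx-x-t\|^2dx .
\]
For each $x$, the $K$ balls of radius $t_0(2K)^{-1/n}$ about the points $T_bx-x$ cover at most half of $\{\|t\|\le t_0\}$. Averaging the last bound over $t$ proves (iii).
\end{proof}

\begin{remark}
Once a library of $K$ maps is known to steer $f$ to $g$, selection probabilities with arbitrarily small terminal error can be found by Sinkhorn's iteration. Start from $\gamma_b^0=1/K$, let $g^\ell$ be the terminal density under $\gamma^\ell$, and set $\gamma_b^{\ell+1}(x)\propto\gamma_b^\ell(x)\,(g/g^\ell)(T_bx)$. For an exact solution $\gamma$, the relative entropy $\E\,\mathrm{KL}(\gamma(x_0)\,\|\,\gamma^\ell(x_0))$ is initially at most $\log K$. By the standard argument \cite{leger}, it decreases at each step by at least $\mathrm{KL}(g\,\|\,g^\ell)$. Therefore $\min_{i<\ell}\mathrm{KL}(g\,\|\,g^i)\le(\log K)/\ell$. This bounds the number of iterations, not the work needed to evaluate them.
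\end{remark}

\section{Steering with Two Feedback Laws}

In this section, the system is time-invariant and the horizon is allowed to grow. Given two affine feedback laws $u=F_\sigma x+v_\sigma$, $\sigma\in\{0,1\}$, a \emph{coin policy} applies law $1$ at time $k$ with a probability $p_k(x_k)$, and applies law $0$ otherwise.

Let $T_0,T_1$ be the two closed-loop maps, and let $\cW_N$ be the set of their compositions of length $N$. If $\cW_N$ steers $f$ to $g$, then so does a coin policy with horizon $N$. Indeed, draw the sequence $(\sigma_0,\dots,\sigma_{N-1})$ given $x_0$ according to \eqref{eq:steer}, set $p_k(x)=\mathbb P(\sigma_k=1\mid x_k=x)$, and argue as in Remark~\ref{rem:markov}.

Let $(A,B)$ be controllable. By Heymann's lemma \cite{heymann}, there are a matrix $F$ and a vector $w$ such that the single-input pair $(A+BF,Bw)$ is controllable. In its controller canonical coordinates, affine feedback produces every map $x\mapsto(x^2,\dots,x^n,l(x))$ with $l$ affine. Superscripts on $x$ denote coordinates. We choose the two laws whose closed-loop maps are
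\begin{equation}\label{eq:two}
T_0x=(x^2,\dots,x^n,\,-x^1),\qquad
T_1x=\big(x^2,\dots,x^n,\,-x^1-x^2-\tfrac12x^n-1\big).
\end{equation}

\begin{proposition}\label{prop:group}
Let $n\ge2$ and $\Gamma=\bigcup_{k\ge0}\cW_{2nk}$. The closure of $\Gamma$ is $G\ltimes\R^n$, where $G\subset\mathrm{SL}_n(\R)$ is an unbounded, strongly irreducible group that acts transitively on $\R^n\setminus\{0\}$.
\end{proposition}

\begin{proof}
Extend the standard basis to all integer indices by $e_{i+n}=-e_i$. The map $T_0$ is orthogonal, $T_0e_i=e_{i-1}$, and $T_0^{2n}=I$. Define
\[
\omega_i=e_{i+1}-\tfrac12e_{i-1},\qquad U_i=I+e_i\omega_i\T,\qquad Y_ix=U_ix+e_i .
\]
Since $\omega_i\T e_i=0$, we have $\det U_i=1$. The vectors $\omega_i=(T_0^{-1}-\frac12T_0)e_i$, $1\le i\le n$, form a basis, because $T_0$ is orthogonal. Direct computation gives $T_1=T_0Y_1$ and $T_0^{-1}Y_iT_0=Y_{i+1}$. Hence $Y_i=T_0^{2n-i}T_1T_0^{i-1}$ for $1\le i\le2n$, and $\Gamma$ is the monoid generated by the $Y_i$. It is invariant under conjugation by $T_0$.

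The pair $(\omega_1\T e_2,\ \omega_2\T e_1)$ equals $(1,-\frac12)$ if $n\ge3$, and $(\frac32,-\frac32)$ if $n=2$. Thus $\R^n$ is the direct sum of the plane $X=\operatorname{span}(e_1,e_2)$ and the subspace $\{\omega_1,\omega_2\}^\perp$. The matrices $U_1,U_2$ preserve $X$ and fix the second summand pointwise. On $X$, the product $U_1U_2$ has determinant $1$ and trace $\frac32$ or $-\frac14$. These traces lie in $(-2,2)$ and are not algebraic integers. So $U_1U_2$ acts on $X$ as a conjugate of a rotation of infinite order.

The maps $Y_1,Y_2$ have a common fixed point, since $\omega_1,\omega_2$ are independent. The positive powers of $Y_1Y_2$ therefore accumulate at $(Y_1Y_2)^{-1}$. It follows that $Y_1^{-1}=Y_2(Y_1Y_2)^{-1}$ lies in $\overline\Gamma$. By conjugation, so does every $Y_i^{-1}$, and hence $\overline\Gamma$ is a group.

The translation vectors in $\overline\Gamma$ form a closed subgroup of $\R^n$ that is invariant under $T_0$ and $U_1U_2$. It contains $2e_1$, because $Y_1Y_{n+1}^{-1}$ is the translation by $2e_1$. It therefore contains an ellipse in $X$, hence all of $X$, and hence all of $\R^n$. Thus $\overline\Gamma=G\ltimes\R^n$ for a closed group $G\subset\mathrm{SL}_n(\R)$.

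On $X$, the closed group generated by $U_1$ and $U_2$ contains a conjugate of $\mathrm{SO}(2)$ and a nontrivial shear. Since $\mathrm{SO}(2)$ is a maximal subgroup of $\mathrm{SL}_2(\R)$, this closed group is all of $\mathrm{SL}(X)$. Consequently, $G$ contains the shears $I+te_i\omega_i\T$ for $i=1$ and all real $t$. By conjugation, it contains them for every $i$.

Let $G_1$ be the group generated by these shears, and let $x\ne0$. Some $\omega_i\T x$ is nonzero, so $G_1$ can move $x$ along $e_i$. This changes $\omega_{i-1}\T x$. By successive small moves, we reach a point at which all the $\omega_j\T x$ are nonzero. At that point the $n$ shears move in independent directions, so the orbit is open. Thus all orbits in the connected set $\R^n\setminus\{0\}$ are open, and there is only one. In particular, $G$ is unbounded. Every finite-index subgroup of $G$ contains the one-parameter groups of shears. It therefore contains $G_1$ and acts irreducibly.
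\end{proof}

\begin{theorem}\label{thm:two}
Let $n\ge2$, let $(A_k,B_k)=(A,B)$ be controllable, and consider the two laws in \eqref{eq:two}, which depend only on $(A,B)$.
\begin{enumerate}
\item[(i)] Let $f,g$ both lie in $\cD$, or both lie in $\cE_p$ for the same $p>0$. For every sufficiently large $N$, a coin policy steers $f$ exactly to $g$ in $N$ steps.
\item[(ii)] For all $r,\rho$, there is $C$ such that every horizon $N\ge C\log M$ suffices for all $M\ge2$ and all $f,g\in\cD(r,\rho,M)$. The same holds, with suitably chosen coin probabilities, for all pairs of affine closed-loop maps in a neighborhood of $(T_0,T_1)$. This neighborhood depends on $r$ and $\rho$ but not on $M$.
\item[(iii)] For fixed $r,\rho$, no fixed finite set of affine feedback laws steers all pairs in $\cD(r,\rho,M)$ in $o(\log M)$ steps as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
A linear change of coordinates preserves $\cE_p$. It maps $\cD(r,\rho,M)$ into $\cD(r',\rho',C_0M)$, with $r',\rho',C_0$ independent of $M$. We may therefore work in the coordinates of \eqref{eq:two}. Since $T_0^{2n}=I$, every finite subset of $\Gamma$ lies in $\cW_N$ for all large multiples $N$ of $2n$.

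We begin with (ii). By Propositions~\ref{prop:exp} and~\ref{prop:group}, some $\cW_{N_0}$ is robustly $\Lambda_0$-expanding. Since $T_0$ is orthogonal, the same is true of $\cW_{N_0}T_0^j\subset\cW_{N_0+j}$ for every $j\ge0$. Hence, for all pairs in a neighborhood of $(T_0,T_1)$, the finitely many libraries $\cW_N$ with $N_0\le N<2N_0$ are $\Lambda_0$-expanding. For $N\ge2\ell N_0$, the library $\cW_N$ is a product of at least $2\ell$ of them. By Proposition~\ref{prop:prod}, it is $\lambda2^\ell$-expanding. Choose $\ell=O(\log M)$ with $\lambda2^\ell\ge\Lambda_M$, and apply Proposition~\ref{prop:hall} with $f^\circ=g^\circ=0$. This proves (ii), and also (i) for the class $\cD$.

Next, let $f,g$ satisfy \eqref{eq:Ep} with a common constant $C$. Choose $\theta>0$ with $C\theta^p\le1/(2C)$. By Proposition~\ref{prop:group}, each unit vector is mapped to a vector of length less than $\theta/2$ by the linear part of some member of $\Gamma$. The same holds for $\Gamma^{-1}$. By compactness of the sphere, there is a library $\cL_1\subset\Gamma$ with the following property: each sufficiently large $x$ satisfies $\|Tx\|\le\theta\|x\|$ for some $T\in\cL_1$, and also for some $T\in\cL_1^{-1}$. For such a map $T$,
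\[
\max\Big\{\frac{f(x)}{g(Tx)},\frac{g(x)}{f(Tx)}\Big\}\le C^2e^{-\|x\|^p/(2C)}\le\frac1{2\,\#\cL_1}
\]
whenever $\|x\|\ge r$, provided that $r\ge1$ is large enough.

Let $f^\circ,g^\circ$ be the restrictions of $f,g$ to $\{\|x\|\ge r\}$. Then $f^\circ\le(2\,\#\cL_1)^{-1}\sum_{T\in\cL_1}g\circ T$, and $g^\circ$ satisfies the analogous bound with $f$ and $\cL_1^{-1}$. These maps preserve volume, so \eqref{eq:tail} holds for every library containing $\cL_1$. Take $\rho=1$ and $M$ large, and add to $\cL_1$ a $\Lambda_M$-expanding library from $\Gamma$. Proposition~\ref{prop:hall} proves (i) for all large multiples of $2n$. For the other horizons, first apply $T_0$ fewer than $2n$ times. This preserves \eqref{eq:Ep}.

For (iii), suppose that there are $K$ laws. Let $d$ be the least absolute determinant among their invertible closed-loop maps. A sequence of laws containing a singular map has probability zero if $x_N$ has a density. By \eqref{eq:steer}, we get $\|g\|_\infty\le(K/d)^N\|f\|_\infty$. Let $f$ be uniform on $\Omega$, and let $g$ be the average of $f$ and the uniform density on a subset of $\Omega$ of measure $1/M$. For large $M$, both lie in $\cD(r,\rho,M)$, and we need $(K/d)^N\ge M|\Omega|/2$.
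\end{proof}

\section{Necessity of the Hypotheses}

\subsection{The Dimension and the Gains}

Let $O$ be an open, dense subset of $(0,1)^n$ with $|O|=1/2$. For $0<\delta<1$, let $f_\delta$ equal $1+\delta$ on $O$, $1-\delta$ on $\cube\setminus O$, and $0$ elsewhere. This density is tame and commensurable with $\one_{\cube}$. The following argument plays measure against category, as in the theory of Marczewski measures \cite{tw}.

\begin{proposition}\label{prop:neg}
Suppose that a library generates a group with a solvable subgroup of finite index. Then it does not steer $f_\delta$ to $\one_{\cube}$. In particular, if $n=1$, no policy in $\Pi_a$ steers $f_\delta$ to $\one_{\cube}$, whatever the horizon.
\end{proposition}

\begin{proof}
Suppose that $\cL$ steers $f_\delta$ to $\one_{\cube}$. For an arbitrary library $\cF$, define
\[
\Upsilon(t)=\sum_{S\in\cL\cF}|\det S|\,\one_{\cube}(St)-(1+\delta)\sum_{S\in\cF}|\det S|\,\one_{\cube}(St).
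\]
Remove from $\R^n$ finitely many hyperplanes that contain the sets $S^{-1}\partial\cube$ for $S\in\cF\cup\cL\cF$, and the sets $\{t:St=S't\}$ for distinct $S,S'\in\cF$. The function $\Upsilon$ is constant on each remaining component.

The sets $S^{-1}(\cube\setminus O)$ are nowhere dense. Each component therefore contains a point $t$ such that $St\in O$ whenever $S\in\cF$ and $St\in\cube$. For a small ball $D$ about $t$, the corresponding sets $SD$ are disjoint subsets of $O$. Applying \eqref{eq:hall} to their union and dividing by $|D|$ gives $\Upsilon(t)\ge0$. Thus $\Upsilon\ge0$ almost everywhere. Each function $|\det S|\,\one_{\cube}(St)$ has integral $1$, so
\[
\#(\cL\cF)\ge(1+\delta)\,\#\cF\qquad\text{for every library }\cF .
\]
However, a group with a solvable subgroup of finite index is amenable. By F\o lner's criterion \cite{tw}, it contains a nonempty finite set $\cF$ that violates this inequality. The last assertion follows because the affine group of the line is solvable.
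\end{proof}

\begin{remark}
In every dimension, Proposition~\ref{prop:neg} rules out libraries whose linear parts are all equal or are simultaneously triangular. Randomizing only the feedforward term is therefore not enough. For $n=2$, a group $G$ that is bounded or not strongly irreducible has a solvable subgroup of finite index. In the plane, these two hypotheses of Proposition~\ref{prop:exp} are thus necessary.
\end{remark}

\subsection{The Randomization}

\begin{proposition}
Let $f,g$ be real-analytic probability densities on $\R^n$, for example nondegenerate Gaussian mixtures. Suppose that a policy \eqref{eq:policy} whose functions $\gamma_b$ take values in $\{0,1\}$ steers $f$ to $g$. Then a single affine law steers $f$ to $g$.
\end{proposition}

\begin{proof}
Discard the singular maps. By \eqref{eq:steer}, for almost every $y$ there is a set $I$ of indices such that $g(y)=\sum_{b\in I}((T_b)_\#f)(y)$. There are finitely many such sets, so one of these identities holds on a set of positive measure. By analyticity, it holds everywhere. Integrating it gives $\#I=1$.
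\end{proof}

\section{Conclusion}

In this paper, we showed that exact steering by a random choice among finitely many affine laws extends well beyond Gaussian mixtures. For noise-free controllable linear systems of dimension at least two, a tame density can be steered to precisely the densities that are commensurable with it. Under finite second moments, the cost can be brought arbitrarily close to the unrestricted optimum. For time-invariant systems and long horizons, two fixed laws suffice within the classes $\cD$ and $\cE_p$. The selection probabilities that we obtain are only measurable, and we have not estimated how the constants depend on the dimension. These questions remain open, as do the extensions to process noise and to state and input constraints.

\end{document}
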